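# On Terminal Backup and Simplex Cover: Faster Exact Algorithms and a Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*— Protecting a single-level access network at minimum cost leads to the Terminal Backup problem, in which every terminal must be connected to another terminal. Xu, Anshelevich and Chiang solved it in weakly polynomial time through the Simplex Cover and Simplex Matching problems. Recent strongly polynomial algorithms use a quadratic number of weighted matching computations. We solve Terminal Backup deterministically in $O(nm\log n\log k)$ time on a graph with $n$ nodes, $m$ edges, $k$ terminals and nonnegative real weights. This is within logarithmic factors of the classical bound for one weighted matching computation. Under the directed $k$-Cycle hypothesis, no $O((nm)^{1-\varepsilon})$ algorithm exists. The same method solves Simplex Matching, and Simplex Cover with nonnegative weights, on $N$ nodes in $O(N^4\log N)$ time. If the 2D edges have integer weights of absolute value at most $W$, a Monte Carlo version takes $\tilde O(WN^3)$ time, which is nearly linear in the input size for dense hypergraphs with bounded weights.**

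## I. Introduction

### A. Motivation

In a single-level access network, each remote terminal has one link to the central office. The terminal survives the loss of this link if it can pass its traffic to another terminal. Buying the cheapest set of links that makes this possible for all terminals is the *Terminal Backup* problem.

Xu, Anshelevich and Chiang [1] reduced this problem to *Simplex Cover* and then to *Simplex Matching*, two problems on hypergraphs with edges of size two and three. Their main theorem, which builds on Anshelevich and Karagiozova [2], is that these problems can be solved in polynomial time. For $k$ terminals, their bound is $O(k^{10}\log \mathrm{OPT})$ after the hypergraph has been built.

Later work treats these problems as weighted general factor problems and removes the dependence on the weights. Shao and Živný [3] obtain $O(\nu^6)$ time, where $\nu$ is the number of nodes in the factor instance. Shao and Xu [4] use $O(\nu^2)$ calls to a weighted $f$-factor algorithm. On an instance as large as the network, this number of calls gives no bound below $n^2m$, however fast each call is.

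The expensive part in all of these algorithms is deciding where three terminals should share one junction. After each change to the solution, the candidate junctions are priced again by matching computations on the whole instance. We price a junction only inside a blossom of Edmonds' algorithm, and we postpone blossoms that contain many junctions until few augmentations remain. The amortized cost per junction is then $O(\log k)$ augmenting path searches.

Table I compares the bounds. For a hypergraph, $N$, $M$ and $T$ are the numbers of nodes, 2D edges and 3D edges.

TABLE I
Exact Algorithms

| Source | Problem | Weights | Time |
|---|---|---|---|
| [1], [2] | Simplex Matching, Cover | integer | $O(N^4T^2\log\mathrm{OPT})$ |
| [3] | factor formulation | real | $O(\nu^6)$ |
| [4] | factor formulation | real | $O(\nu^2)$ $f$-factor calls |
| **Theorem 3** | **Terminal Backup** | real | $O(nm\log n\log k)$ |
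| **Theorem 2** | **Simplex Matching, Cover** | real | $O((N+\min\{M,T\}\log N)(M+N\log N))$ |
| **Theorem 4** | **Simplex Matching, Cover** | 2D weights integer, in $[-W,W]$ | $\tilde O(WN^3)$, Monte Carlo |

Weights in Terminal Backup and Simplex Cover are always nonnegative. Adding, subtracting, comparing and halving real numbers take unit time, and $\tilde O$ hides polylogarithmic factors.

### B. Overview and Organization

Our contributions are as follows.

- We reduce Terminal Backup to a Simplex Matching instance of linear size with only $n$ 3D edges.
- We solve Simplex Matching in the time of $O(N+\min\{M,T\}\log N)$ augmenting path searches. With the reduction, this gives our main result, the $O(nm\log n\log k)$ bound for Terminal Backup.
- For small integer 2D weights, we price all 3D edges of a blossom together and obtain a randomized $\tilde O(WN^3)$ bound.
- We reduce the shortest cycle problem in digraphs to Terminal Backup in linear time. This gives the conditional lower bound.

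Sec. II reviews related work. Sec. III defines the problems and gives the reduction. Sec. IV develops the primal-dual method, and Sec. V derives the time bounds. Sec. VI concludes. The Appendix contains the proof of the reduction, the lower bound, and an application to subcubic general factors.

## II. Related Work

**Weighted Matching**

We use the primal-dual algorithm of Edmonds [5]. Gabow [6] implements one search of that algorithm in $O(M+N\log N)$ time. Reading matching information from the inverse of a random Tutte matrix, as we do in Sec. V-C, goes back to Rabin and Vazirani [7].

**Packing Edges and Odd Subgraphs**

Cornuéjols, Hartvigsen and Pulleyblank [8] pack edges and factor-critical subgraphs by testing whether a blossom can be covered using one odd piece. Pap [9] gives a strongly polynomial primal-dual algorithm for weighted packings of edges and short odd cycles, and Szabó [10] applies Pap's work to degree constraints. The optimality test of Sec. IV follows these ideas, although we prove the form we need. Our contribution is the running time. Shalita and Zwick [11] obtain $O(nm)$ time for the related unweighted 2-gathering problem. Our rule of suspending growth at a size threshold is in the spirit of the spanning tree algorithm of Fredman and Tarjan [12].

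**General Factors**

Dudycz and Paluch [13] solve the weighted general factor problem with gaps of length at most one in weakly polynomial time. The strongly polynomial algorithms of [3] and [4] are the closest recent work. The algorithms of [4] and [13] handle more degree constraints than ours does.

**Higher Connectivity**

Bernáth, Kobayashi and Matsuoka [14] allow a terminal to require several disjoint paths. Fukunaga [15] gives a $4/3$-approximation when there are also capacities. We do not treat these extensions.

## III. Terminal Backup as a Sparse Simplex Matching Problem

An instance of Terminal Backup is a simple undirected graph $G$ with $n$ nodes, $m$ edges, nonnegative edge weights and $k\ge2$ terminals. We assume that no node is isolated. An edge set is *feasible* if it connects every terminal to some other terminal, and we seek a feasible set of minimum weight.

Let $H$ be a weighted hypergraph on a node set $V$, with edges of size two (2D) and three (3D). It satisfies the *simplex condition* if the three sides of every 3D edge $\{u,v,x\}$ are 2D edges and

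$$w_{uv}+w_{vx}+w_{ux}\le 2w_{uvx}.$$

All hypergraphs below satisfy this condition. Table II lists the remaining terms. A minimum over an empty set is $\infty$.

TABLE II
Key Terms

| Term | Meaning |
|---|---|
| Simplex matching of $U\subseteq V$ | A partition of $U$ into 2D and 3D edges |
| Perfect matching of $U$ | A partition of $U$ into 2D edges |
| $\mathrm{OPT}(U)$ | Minimum weight of a simplex matching of $U$ |
| $\mu(U)$ | The same minimum, with exactly one 3D edge |
| Simplex Matching | Find a simplex matching of $V$ of minimum weight |
| Simplex Cover | Find a minimum weight set of edges whose union is $V$ |

The reduction in [1] has a 3D edge for each triple of terminals. We build a sparse instance instead.

First replace each node $v$ of $G$ by a path $P_v$ of zero-weight edges. The path starts at $v$, which we call its *head*, and has one further node for each edge at $v$. Each edge $uv$ of $G$ keeps its weight and now joins its own nodes on $P_u$ and $P_v$. The resulting graph $G'$ has size $O(m)$.

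The hypergraph $H_G$ has nodes $a_{x,i}$ and $b_{x,i}$ for each node $x$ of $G'$ and each $i\in\{1,2,3\}$. It also has a node $\hat t$ for each terminal $t$. Its edges are:

- *idle edges* $a_{x,i}b_{x,i}$;
- *travel edges* $b_{x,i}a_{x',j}$, for all $i,j$ and all ordered pairs of adjacent nodes $x,x'$;
- *final edges* $b_{t,i}\hat t$, for each terminal $t$;
- *source edges*, namely the pairs $a_{x,i}a_{x,j}$ with $i\ne j$, and the triple $\{a_{v,1},a_{v,2},a_{v,3}\}$ for each head $v$.

A travel edge has the weight of $xx'$. All other edges have weight zero, so the simplex condition holds.

***Theorem 1:*** $H_G$ has $O(m)$ nodes, $O(m)$ 2D edges and $n$ 3D edges. Its Simplex Matching optimum equals the Terminal Backup optimum of $G$. An optimal solution for $H_G$ gives one for $G$ in $O(m)$ time.

*Proof:* See Appendix A. ■

## IV. A Primal-Dual Approach to Simplex Matching

### A. Blossoms and Searches

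We first recall the facts we need about Edmonds' algorithm [5], [6]. They involve only 2D edges. Let $\delta(B)$ be the set of 2D edges with exactly one end in $B$. A *state* $(\Omega,y,J)$ satisfies four conditions.

1. $\Omega$ is a laminar family of node sets, called *blossoms*, that contains all singletons. Its maximal members are called *tops*.
2. Each blossom $B$ has a value $y_B$, with $y_B\ge0$ if $|B|>1$. Each 2D edge $e$ satisfies $\sum_{B:\,e\in\delta(B)}y_B\le w_e$, and is *tight* if equality holds.
3. The children of each nonsingleton blossom are joined in an odd cycle by stored tight edges.
4. $J$ is a set of tight edges between distinct tops, with at most one at each top. A top that $J$ does not meet is *exposed*.

For $U\subseteq V$, put

$$D(U)=\sum_{B\in\Omega,\ B\subseteq U}y_B .$$

The stored cycles give the following standard fact.

**(F)** For each blossom $B$ and each $u\in B$, there is a perfect matching of $B-u$ by tight edges that crosses every blossom inside $B-u$ once and crosses no other blossom. Its weight is $D(B-u)$. Consequently, if $U$ is the union of the tops met by $J$, then $J$ extends to a perfect matching of $U$ of weight $D(U)$.

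A *search* from an exposed top $R$ maintains an alternating tree of *outer* and *inner* tops, in which the root is outer. As a clock advances from $0$, the values of the outer tops rise and those of the inner tops fall, all at unit rate. The clock stops for four kinds of *steps*.

- *Grow* adds a matched pair of tops to the tree.
- *Shrink* merges an odd cycle of tops into a new outer top of value zero.
- *Expand* removes an inner nonsingleton top of value zero from $\Omega$.
- *Augment* uses a tight edge from an outer top to another exposed top. It matches that top and the root, and ends the search.

The four conditions hold throughout. There are finitely many steps, and if no step is due, the clock can advance by a positive amount. A node in an outer top remains in an outer top. The other exposed tops are untouched before the augment step. Switching $J$ along the tree path to an outer top makes that top exposed in place of the root, and we call this *exposing* it.

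Let $U_R$ be $V$ minus the exposed tops other than $R$. The tree has one more outer top than inner tops, and steps add or remove only blossoms of value zero. Hence $D(U_R)$ and $D(V)$ both rise at unit rate.

By [6], a search takes $O(S)$ time, where

$$S=M+N\log N .$$

The implementation in [6] grows trees from all exposed tops. To obtain one tree, we match every other exposed top to a dummy leaf and regard a grow step into it as the augment step. The search is deterministic, so we can record its steps and replay it up to any step or clock value in $O(S)$ time.

### B. Theoretical Properties

Define $\mathrm{gap}(B)=\mu(B)-D(B)$. A state is *safe* if every blossom has nonnegative gap. Singletons have infinite gap. We show that $D$ is a lower bound for Simplex Matching in every safe state.

The first lemma belongs to the exchange theory of [2] and [3]. The case we need has a short direct proof.

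***Lemma 1:*** Let $\rho\in U$, and suppose that $\mathrm{OPT}(U-\rho)$ is attained by a perfect matching $I$. Then $\mathrm{OPT}(U)=\mu(U)$.

*Proof:* We may assume $\mathrm{OPT}(U)<\infty$. Let $X$ be an optimal simplex matching of $U$ with the fewest 3D edges. It has at least one, since $|U|$ is odd. Let $X_2$ be its set of 2D edges, and let $Z$ be the union of its 3D edges.

Give each $u\in Z$ a number $\ell_u$ so that, for each 3D edge $\{u,v,x\}$ of $X$,

$$\ell_u+\ell_v+\ell_x=w_{uvx},$$

and the weight of each side is at most the sum of the numbers at its ends. To do so, start from $\ell_u=(w_{uv}+w_{ux}-w_{vx})/2$ and its two analogues. Then distribute the remaining weight equally. This remainder is nonnegative by the simplex condition.

The set $I\triangle X_2$ consists of disjoint alternating cycles and paths. One path, the *root path*, joins $\rho$ to a node of $Z$. If $\rho\in Z$, we take it to be the trivial path at $\rho$. The other paths pair up the remaining nodes of $Z$.

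Form a multigraph $K$ whose edges are these paths. It has a vertex of degree three for each 3D edge of $X$, and a leaf at the start of the root path. Give each path $P$ the length $\lambda(P)$ equal to $w(P\cap X_2)-w(P\cap I)$ plus $\ell_u$ for each node $u\in Z$ on $P$.

Call $F\subseteq E(K)$ *admissible* if every vertex other than the leaf has degree $0$, $2$ or $3$ in $F$. Given such a set, switch $I$ along its paths. Cover the uncovered path ends by a side at each vertex of degree two, and by the 3D edge at each vertex of degree three. The result has weight at most $w(I)+\lambda(F)$. It is a simplex matching of $U$ if $F$ contains the root path, and of $U-\rho$ otherwise.

Switching $I$ along an alternating cycle cannot reduce its weight, so $w(X)\ge w(I)+\lambda(E(K))$. We obtain two facts about sets $F$ that avoid the root path.

(a) If $F$ is admissible, then $\lambda(F)\ge0$, because $I$ is optimal.

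(b) If $F\neq\emptyset$ and $E(K)\setminus F$ is admissible, then $\lambda(F)<0$. Otherwise $E(K)\setminus F$ would give an optimal simplex matching of $U$ with fewer 3D edges than $X$.

A component of $K$ without the leaf would satisfy the hypotheses of both (a) and (b), so $K$ is connected. By (b), every edge other than the loops and the root path has negative length. By (a), the only cycles of $K$ are therefore loops.

Let $\tau$ be the neighbor of the leaf, and suppose that $\tau$ has no loop. Then two branches $F_1,F_2$ leave $\tau$, each consisting of one edge at $\tau$ and all edges beyond it. Both have negative length by (b). Their union is admissible, which contradicts (a). Thus $\tau$ has a loop, and it is the only 3D edge of $X$. ■

***Lemma 2:*** In a safe state, $\mathrm{OPT}(U)\ge D(U)$ for every $U\subseteq V$.

*Proof:* We use induction on $|U|$. The cases $|U|\le1$ are immediate.

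Suppose that $U$ is a blossom, and pick $\rho\in U$. By (F) and induction, a perfect matching attains $\mathrm{OPT}(U-\rho)$. Lemma 1 and safety give $\mathrm{OPT}(U)=\mu(U)\ge D(U)$.

Now suppose that $U$ is not a blossom, and let $X$ be a simplex matching of $U$. Let $B_1,\dots,B_j$ be the maximal blossoms that are unions of edges of $X$. They are disjoint proper subsets of $U$. By induction, the part of $X$ inside $B_i$ weighs at least $D(B_i)$.

Let $X'$ be the rest of $X$. Put $z_e=1$ on its 2D edges, $z_e=1/2$ on the sides of its 3D edges, and $z_e=0$ elsewhere. The simplex condition and condition 2 give

$$w(X')\ \ge\ \sum_e w_ez_e\ \ge\ \sum_{B\in\Omega}y_B\,z(\delta(B)).$$

Consider a blossom $B\subseteq U$ that lies in no $B_i$. If $B$ is a singleton, then $z(\delta(B))=1$. Otherwise, some edge of $X$ meets both $B$ and its complement. This edge is in $X'$ by laminarity, so $z(\delta(B))\ge1$. In both cases $B$ contributes at least $y_B$.

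Every other singleton contributes zero, and every other nonsingleton contributes a nonnegative amount. Hence $w(X')\ge D(U)-\sum_iD(B_i)$, and so $w(X)\ge D(U)$. ■

### C. Algorithm for One Phase

To *evaluate* a blossom $B$ is to compute $\mu(B)$ and, if it is finite, a solution that attains it. An exposed top with gap zero may be marked *closed*, and we then store this solution. The mark is removed if the top becomes matched. Unmarked exposed tops are *open*.

A safe state with no open top solves the problem. Indeed, (F) and the stored solutions give a simplex matching of $V$ of weight $D(V)$, which is optimal by Lemma 2.

To control the cost of evaluation, we give each node a nonnegative *load*, to be chosen in Sec. V. For a threshold $\sigma$, a blossom is *light* if its total load is at most $\sigma$, and *heavy* otherwise. A *stopping step* is an augment step, or a step that produces a heavy outer top.

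Algorithm 1 first searches without regard to the 3D edges. It then finds out whether the clock ran too far, and goes back if it did.

```
1: Search from R, and pause just before the first stopping step.
   Let θ1 be the time of that step. If there is no such step,
   pause when no steps remain and set θ1 ← ∞.
2: Evaluate all outer tops.
   θ0 ← (clock at the pause) + (least gap of an outer top)
3: if θ0 = θ1 = ∞ then
4:    report that V has no simplex matching, and halt
5: else if θ1 ≤ θ0 then
6:    perform the stopping step
7:    if it was not an augment step, expose a heavy outer top
8: else
9:    replay the search until the clock is θ0 and no step is due
10:   evaluate all outer tops
11:   expose an outer top with gap 0, and mark it closed
12: end if
```
**Algorithm 1:** Phase$(R,\sigma)$, for a safe state and a light open top $R$

***Lemma 3:*** Algorithm 1 is well defined and evaluates only light tops. It either reports infeasibility correctly, or ends in a safe state with fewer light open tops.

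*Proof:* Fix a node in an outer top, and follow the sum of the clock and the gap of the top that contains this node. The sum is constant while the clock advances.

The sum does not increase at a shrink step. To see this, let $B'$ be a child of the new blossom $B$. Since $y_B=0$, fact (F) with $u\in B'$ gives a perfect matching of $B\setminus B'$ of weight $D(B)-D(B')$. Therefore $\mathrm{gap}(B)\le\mathrm{gap}(B')$.

It follows that at every moment before the stopping step, with clock value $\theta$,

$$\mathrm{gap}(B)\ge\theta_0-\theta\quad\text{for each outer top }B. \tag{1}$$

Blossoms are created as outer tops, and the gap of a blossom falls only while it is an outer top. So the state is safe at every such moment with $\theta\le\theta_0$. We now consider the three cases.

In line 4, $D(V)$ grows without bound through safe states. Thus $\mathrm{OPT}(V)=\infty$ by Lemma 2.

In line 6, the state before the step is safe. Only a shrink step creates a blossom $B$, and it has $y_B=0$. Lemma 2, applied before the step, gives $\mu(B)\ge\mathrm{OPT}(B)\ge D(B)$. So the state remains safe.

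In line 9, $\theta_0$ is finite. Let $D_0$ be the initial value of $D(U_R)$, and let $B$ be an outer top of least gap at the pause. Exposing $B$ at that moment and using (F) shows that

$$\mathrm{OPT}(U_R)\le D(U_R\setminus B)+\mu(B)=D_0+\theta_0. \tag{2}$$

Lemma 2 for the initial state now gives $\theta_0\ge0$, so the replay is possible. Since $\theta_0<\theta_1$, it ends before any stopping step. Its final state is therefore safe, and all its outer tops are light.

Suppose that all these outer tops had positive gap. No step is due, so the clock could advance by some $\varepsilon>0$ with the state still safe. Lemma 2 would give $\mathrm{OPT}(U_R)\ge D_0+\theta_0+\varepsilon$, contrary to (2). Hence the top required in line 11 exists.

Unless infeasibility is reported, the root is matched, or is replaced by a heavy exposed top or a closed top. The other exposed tops are unchanged, except that one may become matched. So the number of light open tops falls, and closed tops keep gap zero. ■

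## V. Efficient Algorithms

### A. Postpone Heavy Blossoms

We start from a state in which all blossoms are singletons and $k\ge1$ of them are exposed. This state is safe. One such state always exists with $k=N$: take $J=\emptyset$ and all values sufficiently low. Let $p\ge1$ be an upper bound on the total load.

```
1: for i = 0, 1, ..., ⌈log2 k⌉ do
2:    σ_i ← 2^i · p / k
3:    while some open top R has load at most σ_i do
4:       Phase(R, σ_i)
5:    end while
6: end for
7: return the matching from (F) together with the
   stored solutions of the closed tops
```
**Algorithm 2:** Staged_Simplex_Matching

***Lemma 4:*** Algorithm 2 solves Simplex Matching or reports infeasibility correctly. Stage $i$ has at most $2k/2^i$ phases.

*Proof:* By Lemma 3, the number of phases in a stage is at most the number of open tops at its start. For stage $0$, this number is $k$. At the start of stage $i\ge1$, every open top has load greater than $\sigma_{i-1}$. Tops are disjoint, so there are at most $p/\sigma_{i-1}=2k/2^i$ open tops.

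In the last stage, $\sigma_i\ge p$ and every top is light. The stage therefore ends in a safe state with no open top. ■

The loads of all blossoms that occur in a phase can be found in $O(N)$ time by summing over children. A phase thus costs $O(S)$, plus at most two rounds of evaluating disjoint light tops.

### B. Real Weights

Assign each 3D edge to one of its sides. The 3D edges assigned to the same side form a *bundle*, and there are at most $\min\{M,T\}$ nonempty bundles. Anchor each of them at one end of its side. The load of a node is the number of bundles anchored there.

We store each bundle as an array indexed by the third node. This takes $O(pN)$ time, where $p=\max\{1,\min\{M,T\}\}$.

***Lemma 5:*** Any collection of tops, each of load at most $\sigma$, can be evaluated in total time $O((1+\sigma)S)$.

*Proof:* Distribute the 2D edges among the tops in $O(M+N)$ time, and let $M_B$ be the number inside $B$. Every 3D edge inside $B$ belongs to a bundle that is anchored in $B$ and whose side $uv$ lies in $B$.

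For each such bundle, add three nodes $u',v',q$ to the graph of 2D edges on $B$. Add edges $uu'$ and $vv'$ of weight zero. For each member $\{u,v,x\}\subseteq B$ of the bundle, add an edge $qx$ of weight $w_{uvx}$. The perfect matchings of this graph correspond, with equal weights, to the simplex matchings of $B$ that have exactly one 3D edge and take it from this bundle.

Keep the blossoms contained in $B$, including $B$ itself, with their values. Give the new nodes values low enough for condition 2. This is a state with four exposed tops. Two searches of Edmonds' algorithm therefore find a minimum weight perfect matching or show that none exists.

The cost is $O(M_B+|B|\log N)$ for each of at most $\sigma$ bundles. Summing over the disjoint tops proves the lemma. ■

***Theorem 2:*** Simplex Matching with real weights, and Simplex Cover with nonnegative real weights, can be solved deterministically in time

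$$O\big((N+\min\{M,T\}\log N)(M+N\log N)\big),$$

which is $O(N^4\log N)$. Given a state with only singleton blossoms, $k\ge1$ of them exposed, Simplex Matching takes $O((k+p\log 2k)S)$ time.

*Proof:* By Lemmas 4 and 5, stage $i$ takes time

$$O\Big(\frac{k}{2^i}\Big(1+\frac{2^ip}{k}\Big)S\Big)=O\Big(\Big(\frac{k}{2^i}+p\Big)S\Big).$$

The sum over all stages is $O((k+p\log2k)S)$. Taking $k=N$ gives the general bound.

For Simplex Cover we use [1, Theorem 2]. That reduction takes two copies of the hypergraph and joins the two copies of each node by a 2D edge, whose weight is twice that of the cheapest 2D edge at the node. An optimal simplex matching of the result gives an optimal cover. The new instance has $2N$ nodes, $2M+N$ 2D edges and $2T$ 3D edges. The $N$ new edges carry no bundles, so there are at most $2\min\{M,T\}$ bundles, and the same bound follows. ■

***Theorem 3:*** Terminal Backup with $n$ nodes, $m$ edges, $k\ge2$ terminals and nonnegative real weights can be solved deterministically in $O(nm\log n\log k)$ time.

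*Proof:* Build the hypergraph $H_G$ of Theorem 1. Take singleton blossoms of value zero, and let $J$ be the set of idle edges. This is a state, because all weights are nonnegative and the idle edges have weight zero. Only the $k$ nodes $\hat t$ are exposed. Apply Theorem 2 with $p\le n$ and $S=O(m\log n)$. ■

### C. Dense Hypergraphs with Small Integer Weights

A dense hypergraph can have $\Theta(N^2)$ bundles. When the 2D weights are small integers, we can price all 3D edges of a blossom together.

***Theorem 4:*** Suppose that the 2D weights are integers of absolute value at most $W\ge1$. Then Simplex Matching, and Simplex Cover with nonnegative weights, can be solved in $\tilde O(WN^3)$ time with error probability at most $1/N$.

*Proof:* We first evaluate a blossom $B$ with $b\ge3$ nodes in $\tilde O(Wb^3)$ time. We work over a prime field $\mathbb F$ of size $\Theta((NW)^c)$, for a large constant $c$.

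Let $Q$ be the skew-symmetric matrix on $B\cup\{0\}$ defined as follows. For each 2D edge $uv$ inside $B$, put $Q_{uv}=-Q_{vu}=r_{uv}\xi^{w_{uv}+W}$, where $\xi$ is an indeterminate and the $r_{uv}\in\mathbb F$ are independent and uniform. For one node $\rho\in B$, put $Q_{0\rho}=-Q_{\rho0}=1$. All other entries are zero.

Write $\operatorname{ord}$ for the lowest exponent of a Laurent series in $\xi$, with $\operatorname{ord}0=\infty$. For an even set $U\subseteq B$, the terms of the Pfaffian $\operatorname{Pf}Q[U]$ correspond to the perfect matchings of $U$. Let $\mathrm{PM}(U)$ be their minimum weight. By the Schwartz–Zippel lemma,

$$\operatorname{ord}\operatorname{Pf}Q[U]=\mathrm{PM}(U)+W|U|/2 \tag{3}$$

except with probability at most $b/|\mathbb F|$. Assume that (3) holds whenever $U$ omits one or three nodes of $B$.

By (F), $\operatorname{Pf}Q=\pm\operatorname{Pf}Q[B-\rho]\ne0$. Let $A=Q^{-1}$. For every even index set $Y$, Jacobi's identity for Pfaffians states that

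$$\operatorname{Pf}Q[(B\cup\{0\})\setminus Y]=\pm\operatorname{Pf}Q\cdot\operatorname{Pf}A[Y].$$

Taking $Y=\{0,u\}$ and using (F) shows that $A_{0u}\neq0$ for every $u\in B$. Put $C_{uv}=A_{uv}/(A_{0u}A_{0v})$. Taking $Y=\{0\}\cup\tau$, where $\tau=\{u,v,x\}$, gives

$$\operatorname{Pf}Q[B\setminus\tau]=\pm\operatorname{Pf}Q\cdot A_{0u}A_{0v}A_{0x}\,(C_{uv}+C_{vx}+C_{xu}). \tag{4}$$

All these Pfaffians of $Q$ are polynomials of degree at most $bW$. Hence every nonzero entry of $A$ has order in $[-bW,bW]$. Every nonzero $C_{uv}$, and every nonzero sum in (4), has order in $[-4bW,4bW]$.

A nonsingular polynomial matrix of dimension $O(b)$ and degree $O(W)$ can be inverted in $\tilde O(Wb^3)$ field operations [16]. The entries of the inverse are rational functions of degree $O(bW)$. Fast series arithmetic then gives the coefficients of all the $C_{uv}$ in the range $[-4bW,4bW]$ within the same bound.

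Choose independent uniform elements $h_j\in\mathbb F$. For all $u,v$ and all $i$ in this range, store

$$P_{uv}(i)=\sum_{j=-4bW}^{i}h_j\,[\xi^j]C_{uv}.$$

The number $P_{uv}(i)+P_{vx}(i)+P_{xu}(i)$ is zero when $i$ is below the order of the sum in (4). For each other $i$, it is nonzero except with probability $1/|\mathbb F|$. Binary search therefore finds that order in $O(\log bW)$ time.

By (3) and (4), we now know $w_\tau+\mathrm{PM}(B\setminus\tau)$, up to a common additive constant, for every 3D edge $\tau\subseteq B$. We read the weights $w_\tau$ from an array of size $N^3$, built once. We take the best $\tau$ and recover its matching by two searches, as in Lemma 5.

Now run Algorithm 2 with load one on every node and $p=k=N$. In stage $i$, light tops have at most $2^i$ nodes. A phase costs $\tilde O(N^2+WN4^i)$, and there are at most $2N/2^i$ phases. The total is

$$\sum_{i=0}^{\lceil\log_2N\rceil}\tilde O\big(N^3/2^i+WN^22^i\big)=\tilde O(WN^3).$$

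There are $O(N^2)$ evaluations. Each uses fresh randomness and fails with probability $O(N^4W/|\mathbb F|)$, so a large enough $c$ gives the stated error bound. Simplex Cover follows as in Theorem 2, since that reduction at most doubles $W$. ■

## VI. Conclusion

Terminal Backup can be solved exactly in $O(nm\log n\log k)$ time. The algorithm is Edmonds' method with a cap on the dual value of each blossom, and with a schedule that computes expensive caps rarely. Appendix B shows that, under the $k$-Cycle hypothesis, this bound cannot be improved by a polynomial factor on all graphs. Our results are worst-case bounds, and we report no experiments. We leave open whether dense Simplex Matching can be solved in nearly cubic time for arbitrary real weights.

## Appendix

### A. Proof of Theorem 1

*Proof:* The size bounds follow from the construction.

Let $X$ be a simplex matching of $H_G$, and let $F$ be the set of edges of $G$ that underlie its travel edges. Then $w(F)\le w(X)$, and $F$ can be found in $O(m)$ time. We show that $F$ is feasible.

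Form a multigraph from all idle edges together with the non-source edges of $X$. Its nodes of degree one are the nodes $\hat t$ and the nodes in source edges of $X$. All other nodes have degree two. The multigraph is bipartite, with the $b$-nodes on one side. Each path component therefore has even length, and it alternates between idle edges and edges of $X$. So it joins some $\hat t$ to a node of a source edge.

Each source edge of $X$ has at least two nodes, and their paths lead to different terminals. These paths project to walks in $F$ that start at a common node of $G$. Thus every terminal is connected to another terminal.

Conversely, let $F$ be an optimal feasible set that is minimal under inclusion. It is a forest. Deleting any edge leaves exactly one terminal on at least one of the two sides.

Consider a component with $j\ge2$ terminals. Choose a node $v$ such that every branch at $v$ has at most $j/2$ terminals. By the preceding remark, every branch has exactly one. We obtain $j$ paths from $v$ to the terminals that are disjoint except at $v$. If $v$ is a terminal, one path is trivial.

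In $G'$, these paths leave $P_v$ at distinct *exit nodes*, where the exit node of a trivial path is the head. Order the paths by their exit nodes, starting from the head. If $j$ is odd, group the first three and start all three at the head. Group the remaining paths in consecutive pairs, and start both paths of a pair at the first of their two exit nodes. Continue each path through $G'$ to the head of its terminal.

Different groups occupy disjoint parts of $P_v$, and the paths are disjoint outside $P_v$. Different components of $F$ use disjoint parts of $G'$. So every node $x$ of $G'$ lies on at most three paths, and we give these paths distinct indices $i\in\{1,2,3\}$ at $x$.

Take one source edge for each group, the travel edges and the final edge for each path, and the idle edge for each unused pair $(x,i)$. This is a simplex matching of $H_G$ of weight at most $w(F)$. ■

### B. Complexity of Terminal Backup

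***Theorem 5:*** Let $\Gamma$ be a loopless digraph with $n$ nodes, $m$ arcs and nonnegative arc lengths. The length $g$ of its shortest directed cycle can be read from the optimum of a Terminal Backup instance with $3n+1$ nodes and $m+3n$ edges, which can be built in linear time.

*Proof:* Let $c(u,v)$ denote the arc lengths. Let $a$ be one more than their sum, and put $L=(n+1)a$. For each node $v$ of $\Gamma$, create terminals $v^+,v^-$ and a nonterminal $s_v$. Create one more terminal $\rho^+$.

For each node $v$, add edges $v^+v^-$, $s_vv^-$ and $\rho^+s_v$, of weights $L+a$, $a$ and $L$. For each arc $(u,v)$, add an edge $u^+s_v$ of weight $L+c(u,v)$. We claim that the optimum is

$$(n+1)L+na+\min\{g,a\}.$$

This determines $g$, since $g<a$ whenever $\Gamma$ has a cycle.

Taking all edges $v^+v^-$ and one path $\rho^+s_vv^-$ costs $(n+1)(L+a)$. Given a directed cycle, we can instead take the path $u^+s_vv^-$ for each of its arcs $(u,v)$, attach $\rho^+$ to one of these paths, and take $v^+v^-$ for each node off the cycle. This costs $(n+1)L+na$ plus the length of the cycle. The upper bound follows.

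Now let $F$ be feasible, with weight below $(n+1)(L+a)=(n+2)L$. An edge costs $L$ for each plus terminal it meets and $a$ for each minus terminal it meets, in addition to any arc length. Hence each plus terminal has degree exactly one in $F$, and then so does each minus terminal. The weight of $F$ is thus $(n+1)L+na$ plus the total length of the arcs it uses.

Let $U=\{v:v^+v^-\notin F\}$. Then $s_vv^-\in F$ exactly when $v\in U$, and exactly $|U|+1$ edges of $F$ join plus terminals to nonterminals. All terminals are leaves and no two nonterminals are adjacent, so no nonterminal has degree one.

Each $s_v$ with $v\in U$ therefore receives at least one of these $|U|+1$ edges. Any other nonterminal receives either none or at least two, and so receives none. Thus $U$ is nonempty, and every node of $U$ has a used arc into $U$. The used arcs contain a directed cycle, which proves the lower bound. ■

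The *$k$-Cycle hypothesis* states that for every $\varepsilon>0$ there is a fixed length $k$ such that directed $k$-cycles cannot be detected in $O(m^{2-\varepsilon})$ time. It implies that the length of a shortest cycle in an unweighted digraph cannot be computed in $O(m^{2-\varepsilon})$ time [17].

By Theorem 5, the hypothesis excludes an $O((nm)^{1-\varepsilon})$ algorithm for Terminal Backup, even with polynomially bounded integer weights. This barrier comes from sparse graphs. We make no optimality claim for dense graphs, where all-pairs shortest paths now has a truly subcubic algorithm [18].

### C. General Factors on Subcubic Graphs

Theorem 2 also improves the $O(n^6)$ bound of [3] for the following problem.

***Corollary 1:*** Consider an $n$-node graph of maximum degree three with real edge weights, in which each node has a nonempty list of allowed degrees other than $\{0,3\}$. A maximum weight subgraph that respects the lists can be found, or shown not to exist, in $O(n^2\log^2n)$ time.

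*Proof:* Represent each edge $e$ by two *ports*, one for each end, joined by a 2D edge of weight $-w_e$. Choosing this edge means using $e$. At each node, a zero-weight gadget must cover the ports of the unused edges. The allowed numbers of such ports form an interval, a set $\{\alpha,\alpha+2\}$, or one of $\{0,2,3\}$ and $\{0,1,3\}$.

Call a 3D edge together with its sides a *simplex*. The gadgets are as follows.

- For $\{0,2,3\}$, put a simplex on the three ports.
- For $\{0,1,3\}$, give each port a new neighbor, and put a simplex on these neighbors.
- For $\{\alpha,\alpha+2\}$, join $\alpha+2$ new nodes to all ports, and join two of the new nodes to each other.
- For an interval $[\alpha,\beta]$, join $\beta$ new nodes to all ports. Make $\beta-\alpha$ of them optional by placing each in a simplex with two further new nodes.

The hypergraph has size $O(n)$, so Theorem 2 gives the bound. ■
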